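# A Sharpness Analysis of Distributed SGD with Sparse Parameter Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD can save bandwidth by averaging the whole model once every $p$ iterations, or by averaging one of $p$ chunks in each iteration. The two strategies have the same convergence guarantee, and both have been conjectured to favor flat minima. For periodic averaging this is known: under label noise, the model drifts along the minimizers by gradient descent on a measure of sharpness. We determine exactly which schedules have such an implicit regularizer, at a fixed learning rate and in the large-batch limit. A schedule has one for every problem if and only if its set of skipped components changes only through a full synchronization. Every other schedule can follow an arbitrary prescribed vector field on the minimizers, including a closed orbit or gradient *ascent* on sharpness. This applies to every schedule that never sends the whole model at once. On a simple phase retrieval loss, rotating through the chunks spins the model around a circle of minimizers, at a speed that we compute to leading order.

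## 1 Introduction

The cost of synchronization has led to wide interest in training algorithms that average only part of a model at a time. Jiang and Agrawal [1] proved a linear speedup for sparse parameter averaging when every component is averaged within any $p$ consecutive iterations. They compared two such strategies with full-communication SGD (FULLSGD). *Periodic averaging* (PSGD) averages all parameters once every $p$ iterations. *Rotate averaging* (RSGD) splits the parameters into $p$ chunks and averages one per iteration. RSGD sends as much data as PSGD, but its peak bandwidth is $p$ times smaller.

For small $p$, both strategies reached slightly higher test accuracy than FULLSGD, and Jiang and Agrawal suggested that sparse communication helps training leave sharp minima. Gu *et al.* [2] later established such an effect for PSGD. After the training loss has converged, the model keeps moving along the manifold of minimizers. Under label noise, this motion is gradient flow on an increasing function of the Hessian eigenvalues.

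The analysis of PSGD relies on the fact that full averaging treats each Hessian eigenvector separately. Averaging one chunk mixes the eigenvectors, and the order of the chunks gives the process a direction in time. We therefore ask: *which measure of sharpness does rotate averaging minimize?* We show that in general it minimizes none.

**Contributions** We first derive the motion along the minimizers for every data-independent periodic schedule, allowing the schedule to be redrawn at random in each period (Theorem 1). The learning rate and the period stay fixed, so the result covers small periods such as $p=2$.

We then classify the schedules. Call a schedule *coherent* if any two consecutive iterations skip the same components, unless one of them skips nothing. Coherent schedules have an explicit regularizer (Theorem 2). Every incoherent schedule can realize any smooth, compactly supported vector field, on a problem where FULLSGD and PSGD descend a prescribed sharpness function (Theorem 3).

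Finally, we solve two small models. In one, RSGD is repelled by the flattest minimizer. In the other, it circles the minimizers, and reversing the order of the chunks reverses the motion.

## 2 Related Work

**Sparse Parameter Averaging** Rotation over parts of the model has been studied for federated learning [3] and layer-wise scheduling [4]. Related schemes are used to train language models [5, 6]. For example, Agora [6] cycles through 20 parameter segments in a fixed order. Recent analyses also allow communication delays [7, 8]. The guarantees in this line of work concern optimization error and consensus. To our knowledge, they do not identify which minimizer is selected.

**Implicit Regularization** Blanc *et al.* [9] showed that label noise moves SGD along the minimizers so as to reduce the trace of the Hessian. Damian *et al.* [10] found the log-determinant regularizer that applies at a fixed learning rate, and Li *et al.* [11] developed a general limiting description. Gu *et al.* [2] extended that description to PSGD, with the learning rate tending to zero and the period growing. Theirs is the closest work to ours, and the PSGD case of Theorem 2 is its fixed-learning-rate counterpart. The mechanism in Theorem 1, in which fluctuations act through the third derivative of the loss, comes from these papers.

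SGD is known to cycle when its noise covariance is specially designed. Examples appear in [10] and in the "$k$-phase motor" of [11]. Here the noise is ordinary label noise, under which FULLSGD and PSGD do not cycle. The circulation is caused by the communication schedule, and we identify all schedules that can cause it.

## 3 Analysis of Sparse Parameter Averaging

In this section, we derive the motion along the minimizers and give the regularizer of a coherent schedule. Proofs are in the supplemental material.

### 3.1 Notation and Assumptions

There are $n\ge2$ nodes, which share the training data and minimize $f(x)=\mathbb E_\xi F(x;\xi)$ over $x\in\mathbb R^N$. The learning rate is $\gamma$, and each node uses mini-batches of size $m$.

**Notation**

- $\Gamma$ denotes a smooth embedded manifold of local minimizers of $f$.
- $\Pi(z)$ denotes the orthogonal projection onto the tangent space of $\Gamma$ at $z$.
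- $\nabla_\Gamma$ denotes the gradient along $\Gamma$, and $\partial_v$ the derivative in direction $v$.
- $G(z):=\gamma\nabla^2f(z)$ denotes the scaled Hessian.
- $P_j$ denotes the diagonal projection onto the components averaged in iteration $j$, and $D_j:=I-P_j$ the projection onto those skipped.

**Assumptions**

- The sample $\xi$ takes finitely many values, and each $F(\cdot;\xi)$ is $C^\infty$.
- For $z\in\Gamma$, the kernel of $G(z)$ is the tangent space, and $G(z)\prec2I$.
- For $z\in\Gamma$, the covariance of $\nabla F(z;\xi)$ is $\sigma^2\nabla^2f(z)$, where $\sigma>0$.
- The components are divided into nonempty chunks, and each $P_j$ selects a set of chunks. The lists $(P_{kp},\dots,P_{kp+p-1})$, $k\in\mathbb Z$, are i.i.d. and independent of the data. Each list selects every chunk at least once.

The manifold and covariance assumptions are standard [2, 9, 11]. The covariance assumption holds for *label-noise regression*,
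$$F(x;(s,\zeta))=\tfrac12\big(r_s(x)+\sigma\zeta\big)^2,\tag{1}$$
where $s$ is a uniform training index, $\zeta$ is an independent uniform sign, and the residuals $r_s$ vanish on $\Gamma$. A *schedule* is the law of the list of selected chunks. It does not fix the chunk sizes, and it may be deterministic.

---

**Algorithm 1** Sparse parameter averaging [1], as run by node $i$

---

**Require:** common initial point $x_{0,i}=z_0$, learning rate $\gamma$, schedule $(P_j)$

1: **for** $j=0,1,2,\dots$ **do**
2: &emsp; Draw $m$ independent samples and let $g_{j,i}$ be their mean gradient at $x_{j,i}$
3: &emsp; $x_{j+\frac12,i}=x_{j,i}-\gamma g_{j,i}$
4: &emsp; $x_{j+1,i}=P_j\,\frac1n\sum_{l=1}^nx_{j+\frac12,l}+D_j\,x_{j+\frac12,i}$
5: **end for**

---

### 3.2 Motion along the Minimizers

Near a minimizer, the normalized covariance of the disagreement among nodes obeys
$$C_{j+1}=D_j\big((I-G)C_j(I-G)+G\big)D_j.\tag{2}$$
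For fixed $G$, this recursion has a unique bounded solution indexed by $j\in\mathbb Z$. Define
$$\bar C(G)=\frac1p\sum_{j=0}^{p-1}\mathbb E\,C_j,\qquad W(G)=\frac1n(2I-G)^{-1}+\frac{n-1}n\,\bar C(G).\tag{3}$$
The *slow flow* of the schedule is the differential equation on $\Gamma$ given by
$$\langle\dot z,v\rangle=-\operatorname{tr}\big(W(G(z))\,\partial_vG(z)\big)\qquad\text{for all tangent vectors }v.\tag{4}$$

**Theorem 1.** *Under the assumptions in §3.1, let $z(t)$ solve (4) on $[0,T]$ with $z(0)=z_0\in\Gamma$, and set $h=\gamma\sigma^2/(2m)$. As $m\to\infty$ with everything else fixed, Algorithm 1 satisfies*
$$\max_{j\le T/h}\ \max_i\ \|x_{j,i}-z(jh)\|_2=O\big(m^{-1/2}\log^3m\big)$$
*with probability tending to one.*

Thus the slow flow describes displacements of constant size over $\Theta(m)$ iterations. The training loss stays near its minimum throughout, so a bound on the gradient norm does not detect this motion.

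### 3.3 Coherent Schedules

A schedule is **coherent** if, almost surely and for every $j$,
$$D_j=D_{j+1}\quad\text{or}\quad D_j=0\quad\text{or}\quad D_{j+1}=0.\tag{5}$$
FULLSGD and PSGD are coherent. So is a schedule that averages some layers in every iteration and all remaining layers once every $p$ iterations.

**Theorem 2.** *Suppose the schedule is coherent. Let $k_j$ be the number of consecutive nonzero terms at the start of $D_j,D_{j-1},\dots$. Then the slow flow is $\dot z=-\nabla_\Gamma R$, where*
$$R=-\frac1n\log\det(2I-G)+\frac{n-1}{np}\sum_{j=0}^{p-1}\mathbb E\operatorname{tr}\Psi_{k_j}(D_jGD_j)\tag{6}$$
*and*
$$\Psi_k(\lambda)=\int_0^\lambda\frac{1-(1-s)^{2k}}{2-s}\,ds.$$

**Periodic Averaging** The first term of (6) is the FULLSGD regularizer of [10]. For PSGD, the second term is $\frac{n-1}{np}\sum_{k=1}^{p-1}\operatorname{tr}\Psi_k(G)$. Both terms increase with every Hessian eigenvalue, so periodic averaging adds a penalty on sharpness, as found in [2].

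## 4 Incoherent Schedules

We now show that any violation of (5) removes all restrictions on the slow flow.

**Theorem 3.** *Fix an incoherent schedule, $n\ge2$, and $\gamma,\sigma>0$. Let $X$ be a smooth, compactly supported vector field on $\mathbb R^k$. Let $S:\mathbb R^k\to(0,2/\gamma)$ be smooth, with compactly supported gradient. There is a label-noise regression problem, with chunks of equal size and set of minimizers $\Gamma=\mathbb R^k\times\{0\}$, that satisfies the assumptions in §3.1 and has the following properties.*

1. *The largest Hessian eigenvalue at $z\in\Gamma$ is $S(z)$, and all other eigenvalues are constant on $\Gamma$.*
2. *The slow flow of FULLSGD, and of PSGD with any period, has the form $\dot z=-c(z)\nabla S(z)$ with $c>0$.*
3. *The slow flow of the given schedule is $\dot z=X(z)$.*

Taking $X=\nabla S$ gives a problem on which PSGD descends the sharpness and the given schedule ascends it. Taking $S$ constant gives a problem on which all minimizers have the same Hessian spectrum. PSGD then stands still, while the given schedule can follow a closed orbit or a chaotic flow. The theorem allows $\gamma S$ to be arbitrarily small, so the effect does not require a learning rate near the stability limit.

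Say that a schedule *has an implicit regularizer* if, for every problem satisfying §3.1, some function on $\Gamma$ strictly decreases along all nonconstant solutions of (4). This function may depend on the problem in any way. No such function exists when there is a closed orbit, so Theorems 2 and 3 give the following classification.

**Corollary 1.** *A schedule has an implicit regularizer if and only if it is coherent. In particular, a schedule that never averages the whole model in one iteration has none. This includes RSGD for every $p\ge2$, in fixed or randomly reshuffled order.*

For the second statement, suppose that no $D_j$ is zero and (5) holds. Then all $D_j$ are equal, so some chunk is never averaged, contrary to our assumptions.

**Small Learning Rates** An approximate regularizer survives when $G$ is small. Let $\tau_{ab}$ be the mean number of iterations completed since chunk $a$ or chunk $b$ was last averaged, and let $G_{ab}$ be the corresponding block of $G$.

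**Corollary 2.** *For every schedule, as $G\to0$,*
$$\dot z=-\nabla_\Gamma\Big(-\frac1n\log\det(2I-G)+\frac{n-1}{2n}\sum_{a,b}\tau_{ab}\|G_{ab}\|_F^2\Big)+O\big(\|G\|^2\|\nabla_\Gamma G\|\big).$$
*For PSGD, $\tau_{ab}=\frac{p-1}2$. For RSGD, $\tau_{ab}=\frac{p-1}2-\frac{l(p-l)}p$, where $l=|a-b|$.*

To this order, RSGD penalizes curvature within a chunk as PSGD does, but discounts curvature between chunks. This is consistent with the similar accuracies reported in [1]. Theorem 4 below shows that circulation can appear at the very next order.

## 5 Examples

The problems in Theorem 3 are built for the purpose. We now work out two familiar models, each of the form (1) with a single residual $r$.

### 5.1 Results on a Diagonal Linear Network

Let $r(x)=\frac{\sqrt L}2(x_1^2+\kappa x_2^2-1)$, where $\kappa>1$ and $\lambda:=\gamma L<2$. The minimizers form an ellipse, on which the nonzero Hessian eigenvalue is $L(1+(\kappa^2-\kappa)x_2^2)$. The sparse point $(1,0)$ is a flattest minimizer. By Theorem 2, it attracts the slow flows of FULLSGD and PSGD.

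**Proposition 1.** *For RSGD with $p=2$, the slow flow near $(1,0)$ is*
$$\dot x_2=\frac{\lambda\kappa}n\Big((n-1)\lambda-\frac{2(\kappa-1)}{2-\lambda}\Big)x_2+O(x_2^3).$$
*Hence this minimizer is repelling when $(n-1)\lambda(2-\lambda)>2(\kappa-1)$.*

For any $\kappa$ and $\lambda$, adding enough nodes makes RSGD leave the flattest minimizer.

### 5.2 Results on Phase Retrieval

Take $N=p$, index the components by $a\in\mathbb Z_p$, and let iteration $j$ average component $j\bmod p$. Define the unit vectors
$$u_a(\theta)=\sqrt{2/p}\,\cos(\theta-2\pi a/p),$$
and let $E$ be the orthogonal projection onto the plane they span. The residual $r(x)=\frac{\sqrt L}2(\|Ex\|_2^2-1)$ fits the magnitude of the first Fourier coefficient of $x$. A minimizer has $Ex=u(\theta)$ for some phase $\theta$, and $G=\lambda uu^T$ with $\lambda=\gamma L$. All minimizers have the same Hessian spectrum, so the slow flows of FULLSGD and PSGD vanish.

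**Theorem 4.** *Let $p=5$ or $p\ge7$. As $\lambda\to0$, the slow flow of RSGD satisfies, uniformly in $\theta$,*
$$\dot\theta=\frac{n-1}n\cdot\frac{3\cos(2\pi/p)}{8p\sin^3(2\pi/p)}\,\lambda^3+O(\lambda^4).\tag{7}$$
*For all sufficiently small $\lambda>0$, every trajectory is a closed orbit. Averaging the components in the opposite order reverses its direction.*

The learned wave travels in the same direction as the averaging mask. This also affects iterate averaging. Since $\dot\theta$ is unchanged by $\theta\mapsto\theta+\pi$, the time average over one revolution has $Ex=0$ and excess loss $L/8$. Over the same number of iterations, the excess loss of the averaged PSGD iterate tends to zero as $m\to\infty$.

## 6 Conclusion

We classified sparse averaging schedules by their motion along the minimizers. Coherent schedules descend an explicit regularizer, and every other schedule can realize an arbitrary flow. Within Algorithm 1, keeping every message smaller than the full model therefore gives up the guarantee of an implicit regularizer. Our results concern shared data, label noise, data-independent schedules and large batches. We have not measured the size of the effect in deep networks.

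# Supplemental Materials

## A Proofs of the general results

Write $A=I-G$. We use three facts about a symmetric matrix $G$ with $0\preceq G\prec2I$.

**Fact 1.** For every possible list of masks, $\|D_{p-1}A\cdots D_0A\|_2<1$.

Each factor has norm at most one. Since the spectrum of $A$ lies in $(-1,1]$, each factor preserves the length of a vector only by fixing it. A vector whose length survives the whole product is therefore fixed by every $D_j$. It is zero, because every chunk is averaged.

**Fact 2.** The unique bounded solution of (2) is
$$C_j=\sum_{k\ge1}U_{j,k}\,G\,U_{j,k}^T,\qquad U_{j,k}=D_{j-1}AD_{j-2}\cdots AD_{j-k},\tag{8}$$
and $\bar C$ is real analytic near $G$.

There are finitely many lists of masks, so the contraction in Fact 1 holds uniformly in a complex neighborhood of $G$. The series converges geometrically there. The same contraction gives uniqueness.

**Fact 3.** Define the one-form $\omega=\operatorname{tr}(\bar C(G)\,dG)$. On matrices that are block diagonal for a fixed partition of the coordinates, $\omega$ is the sum of the corresponding forms of the blocks.

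This follows from (8), since the masks are diagonal. A block may contain coordinates from several chunks.

***Proof to Theorem 1.*** Let $\mathcal K\subset\Gamma$ be a compact neighborhood of the curve $z([0,T])$, and let $\pi$ be the normal projection onto $\Gamma$ in a tubular neighborhood of $\mathcal K$. A bar over a node-indexed quantity denotes its average over nodes. Set
$$z_j=\pi(\bar x_j),\qquad u_j=\bar x_j-z_j,\qquad d_{j,i}=x_{j,i}-\bar x_j,\qquad V_j=\frac1n\sum_id_{j,i}d_{j,i}^T.$$
By compactness, some $\rho<1$ bounds both $\|A(I-\Pi)\|_2$ and the norms in Fact 1 on $\mathcal K$. Let $\delta=m^{-1/2}\log m$ and $B=7p\gamma/(1-\rho)$. We stop the process when $z_j$ leaves $\mathcal K$, or when $\|u_j\|_2$ or some $\|d_{j,i}\|_2$ exceeds $B\delta$.

*One iteration.* Let $\eta_{j,i}$ be the gradient of node $i$'s mini-batch evaluated at $z_j$. It is centered and has covariance $\sigma^2\nabla^2f(z_j)/m$, so it is normal to $\Gamma$. Put $y=u_j+d_{j,i}$ and $\mu_{j,i}=g_{j,i}-\nabla f(x_{j,i})-\eta_{j,i}$. Taylor expansion gives
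$$g_{j,i}=\nabla^2f(z_j)y+\tfrac12\nabla^3f(z_j)[yy^T]+\eta_{j,i}+\mu_{j,i}+O(\delta^3).$$
Given the past, $\eta_{j,i}$ and $\mu_{j,i}$ are averages of $m$ independent centered vectors, of sizes $O(1)$ and $O(\delta)$ respectively. By Hoeffding's inequality, outside an event of probability $O(me^{-c\log^2m})$, we have $\|\eta_{j,i}\|_2\le\delta$ and $\mu_{j,i}=O(\delta^2)$ for all $j\le T/h$ before stopping. All remainder estimates below are made outside that event.

Averaging leaves $\bar x$ unchanged. Hence $\bar x_{j+1}=z_j+u+e$, where $u=Au_j-\gamma\bar\eta_j$ is normal at $z_j$ and $e=O(\delta^2)$. Since $\pi(z_j+u)=z_j$ and the derivative of $\pi$ at $z_j$ is $\Pi$, we get $\pi(z_j+u+e)=z_j+\Pi e+O(\delta^3)$. With coefficients evaluated at $z_j$, this yields
$$z_{j+1}=z_j-\tfrac\gamma2\Pi\nabla^3f[u_ju_j^T+V_j]-\gamma\Pi\bar\mu_j+O(\delta^3),\tag{9}$$
$$u_{j+1}=A(I-\Pi)u_j-\gamma\bar\eta_j+O(\delta^2),\tag{10}$$
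$$d_{j+1,i}=D_j\big(Ad_{j,i}-\gamma(\eta_{j,i}-\bar\eta_j)\big)+O(\delta^2).\tag{11}$$

By (9), $z_j$ moves by $O(\delta^2)$ per iteration. We may therefore freeze the coefficients at the start of each period without changing the orders of the remainders. For large $m$, a period maps a bound $b$ on $\|u\|_2$ and $\|d_i\|_2$ to at most $\rho b+3p\gamma\delta$. Within the period these norms are at most $b+3p\gamma\delta$. They start at zero, so they never exceed $6p\gamma\delta/(1-\rho)<B\delta$. Stopping can thus occur only by leaving $\mathcal K$.

*One period.* Below, $\mathsf M$ denotes a martingale difference with conditional second moment $O(\delta^4)$, set to zero after stopping. We square (10) and (11), using $\mathbb E\|\eta_{j,i}\|_2^4=O(m^{-2})$. Up to $\mathsf M+O(\delta^3)$, the pair $\Xi_j=(u_ju_j^T,V_j)$ is updated by the affine map
$$(U,V)\mapsto\Big(A(I-\Pi)U(I-\Pi)A+\tfrac{2h}nG,\ \ D_j\big(AVA+2h\tfrac{n-1}nG\big)D_j\Big).$$
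Compose these maps over a period and take the expectation over its masks. The randomness of the masks contributes another term $\mathsf M$. The expected map has a linear part $\mathcal T_z$ of norm at most $\rho^2$, and its fixed point is
$$\Xi^*(z)=2h\Big(\tfrac1n(2I-G)^{-1}(I-\Pi),\ \tfrac{n-1}n\mathbb E\,C_0\Big).$$
Starting from this point, the expected average of $U+V$ over the period is $2h\big(W-\frac1{2n}\Pi\big)$.

Differentiating $G\Pi=0$ along $\Gamma$ gives $\Pi(\partial_vG)\Pi=0$. The term $\frac1{2n}\Pi$ therefore contributes nothing to (9). Write $\mathcal V$ for the vector field in (4), and let $\Delta_k=\Xi_{kp}-\Xi^*(z_{kp})=O(\delta^2)$. With $z=z_{kp}$, we obtain
$$\Delta_{k+1}=\mathcal T_z\Delta_k+\mathsf M+O(\delta^3),$$
$$z_{(k+1)p}=z+ph\,\mathcal V(z)+\mathcal L_z\Delta_k+\mathsf M+O(\delta^3),$$
where the linear maps $\mathcal T_z$ and $\mathcal L_z$ depend smoothly on $z$.

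*Summation.* We remove $\Delta_k$ with the usual Poisson-equation correction [12]. The points
$$\tilde z_k=z_{kp}+\mathcal L_{z_{kp}}(I-\mathcal T_{z_{kp}})^{-1}\Delta_k=z_{kp}+O(\delta^2)$$
satisfy
$$\tilde z_{k+1}=\tilde z_k+ph\,\mathcal V(z_{kp})+\mathsf M+O(\delta^3).$$
There are $O(m)$ periods, so the remainders sum to $O(m\delta^3)=O(m^{-1/2}\log^3m)$. By Doob's inequality, the largest martingale partial sum has $L^2$ norm $O(\sqrt m\,\delta^2)=O(m^{-1/2}\log^2m)$. It is therefore at most $m^{-1/2}\log^3m$ with probability tending to one.

Since $\mathcal V$ is Lipschitz on $\mathcal K$, Gronwall's inequality gives $\|z_j-z(jh)\|_2=O(m^{-1/2}\log^3m)$ up to stopping. For large $m$ this excludes an exit from $\mathcal K$. Finally, $x_{j,i}-z_j=O(\delta)$. $\square$

***Proof to Theorem 2.*** Every chunk is averaged in each period, so coherence makes $k_j$ finite. If $k_j=0$, then $C_{j+1}=0$. Otherwise, the last $k_j$ masks all equal $D_j$, and the mask before them is zero. With $\tilde G=D_jGD_j$, equation (8) gives
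$$C_{j+1}=\sum_{l=0}^{k_j-1}\tilde G(I-\tilde G)^{2l}=\Psi_{k_j}'(\tilde G).$$
Thus $\operatorname{tr}(C_{j+1}\,dG)=d\operatorname{tr}\Psi_{k_j}(\tilde G)$. Also, $\operatorname{tr}((2I-G)^{-1}dG)=-d\log\det(2I-G)$. Averaging over $j$ and the masks proves (6). $\square$

***Proof to Theorem 3.*** We first find matrices of constant spectrum on which $\omega$ is not closed. We then combine copies of them.

*Step 1: the form is not closed.* By incoherence, for some $j$ the masks $D_j$ and $D_{j+1}$ are distinct and nonzero with positive probability. Write $\chi_a$ and $\chi'_a$ for the indicators that $D_j$ and $D_{j+1}$ skip chunk $a$. There are then distinct chunks $a,b$ for which
$$\nu:=\frac1p\sum_{j=0}^{p-1}\mathbb E\big[\chi'_a\chi_b(1-\chi'_b\chi_a)\big]>0.\tag{12}$$
Indeed, all terms are nonnegative. For two distinct nonzero masks, we can choose $a$ skipped by the second and $b$ skipped by the first, with at least one of $a,b$ not skipped by both.

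Take one coordinate from each of these chunks, and write $A=\begin{pmatrix}s&t\\t&w\end{pmatrix}$. Since $G=I-A$, the $k$th term of (8) has degrees $2k-2$ and $2k-1$ in $A$. Only $k=2$ contributes in degree three. As $dG=-dA$, the part of $\omega$ with cubic coefficients is the average of
$$\operatorname{tr}(D_{j+1}AD_jAD_jAD_{j+1}\,dA).$$
In this expression, the coefficients of $ds$ and $dt$ are, respectively,
$$\chi'_a\big(\chi_as^3+2\chi_a\chi_bst^2+\chi_bt^2w\big),$$
$$2\chi'_a\chi'_b\big(\chi_as^2t+\chi_a\chi_b(stw+t^3)+\chi_btw^2\big).$$
The coefficient of $tw\,ds\wedge dt$ in the Taylor expansion of $d\omega$ is therefore $-2\nu\ne0$.

*Step 2: eigenvalue coordinates.* Write
$$G=\lambda_1uu^T+\lambda_2u_\perp u_\perp^T,\qquad u=(\cos\phi,\sin\phi),\quad 0<\lambda_1,\lambda_2<2.$$
Suppose that $d\omega(\partial_\phi,\partial_{\lambda_1})$ vanishes identically. Exchanging the eigenvalues shows the same for $\lambda_2$, so $d\omega=c\,d\lambda_1\wedge d\lambda_2$. Because $d\omega$ is closed, $c$ does not depend on $\phi$. At $\phi=0$, Fact 3 writes $\omega$ as a sum of two forms in one variable each, so $c=0$. This contradicts Step 1.

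Hence $d\omega(\partial_\phi,\partial_{\lambda_1})$ is a nonzero analytic function. Fix a point where it is nonzero and $\lambda_1,\lambda_2<\gamma\min S$.

*Step 3: constant spectrum.* Add a third coordinate, in any chunk, with unit vector $e$. Define
$$G_\epsilon(\phi,\psi)=\lambda_1(uu^T+ee^T)+\lambda_2u_\perp u_\perp^T+\epsilon vv^T,\qquad v=u\cos\psi+e\sin\psi.$$
Its eigenvalues are $\lambda_1+\epsilon,\lambda_1,\lambda_2$ for all $\phi,\psi$. At $\psi=\pi/4$ we have $\partial_\psi G_\epsilon=\epsilon(ee^T-uu^T)$. At the chosen value of $\phi$, Fact 3 gives
$$\lim_{\epsilon\to0}\epsilon^{-1}d\omega(\partial_\phi G_\epsilon,\partial_\psi G_\epsilon)=d\omega_{G_0}(\partial_\phi G_0,\ ee^T-uu^T)=-d\omega(\partial_\phi,\partial_{\lambda_1})\ne0.$$
Fix a sufficiently small $\epsilon>0$, with $\lambda_1+\epsilon<\gamma\min S$. The pullback $\beta$ of $\omega$ to the $(\phi,\psi)$ plane has $d\beta\ne0$ on an open set.

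Choose a point of this set where also $\beta\ne0$. A nonvanishing one-form in the plane has a local integrating factor, so $\beta=\alpha_1\,d\alpha_2$ nearby. Since $d\beta\ne0$, the functions $\alpha_1,\alpha_2$ are local coordinates. After centering them, we have a smooth family $K(s,t)$, defined near $(0,0)$, of positive definite $3\times3$ matrices with constant spectrum, on which
$$\omega=(s_0+s)\,dt$$
for a constant $s_0$. By Fact 3, on the family $K(s,t)\oplus K(0,-t)$ we have $\omega=s\,dt$.

*Step 4: an arbitrary one-form.* We use direct sums, in the manner of the construction of universal connections [13]. Let $Y$ be a smooth, compactly supported vector field on $\mathbb R^k$. For a large integer $q$, the functions
$$s_l(z)=\frac{(1+z_l^2)Y_l(z)}q,\qquad t_l(z)=\frac{\arctan z_l}q$$
are uniformly small, and $s_l\,dt_l=q^{-2}Y_l\,dz_l$. For each $l\le k$, take $q^2$ copies of $K(s_l,t_l)\oplus K(0,-t_l)$, each with the chunk assignment used above. Their direct sum has constant spectrum, and it pulls $\omega$ back to $\sum_lY_l\,dz_l$.

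*Step 5: the regression problem.* Add the scalar block $\gamma S(z)$ in any chunk, and let $W_1$ be the scalar function (3) for that chunk. In Step 4, choose
$$Y=-\frac n{n-1}\big(X+\gamma W_1(\gamma S)\nabla S\big).$$
Assign the coordinates of $z$ to any chunks. Add constant scalar blocks with values in $(0,\gamma\min S)$ until the chunks have equal size. Call the full direct sum $\hat G(z)$, and let $N'$ be its size. In (1), take
$$r_s(z,y)=\sqrt{N'/\gamma}\,\big(\hat G(z)^{1/2}y\big)_s,\qquad s=1,\dots,N'.$$
Then $f(z,y)=\frac1{2\gamma}y^T\hat G(z)y+\frac{\sigma^2}2$. Its minimizers are exactly the points with $y=0$, where $G=0\oplus\hat G(z)$. The assumptions in §3.1 and property 1 follow.

Blocks of constant spectrum contribute nothing to the derivative of $\log\det(2I-G)$. Equation (4) therefore reads
$$\dot z=-\gamma W_1(\gamma S)\nabla S-\frac{n-1}nY=X,$$
which is property 3. For FULLSGD and PSGD, the regularizer (6) is a function of $S$ with positive derivative, which gives property 2. $\square$

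***Proof to Corollary 2.*** By Fact 2, $\bar C$ is analytic at zero, and its linear term is obtained by setting $A=I$ in $U_{j,k}$. The $(a,b)$ block of the $k$th term of (8) is then $G_{ab}$ if both chunks were skipped in the last $k$ iterations, and zero otherwise. Hence $\bar C_{ab}=\tau_{ab}G_{ab}+O(\|G\|^2)$, which gives the expansion.

For PSGD, the number of such $k$ runs through $0,\dots,p-1$ during a period. For RSGD, it runs through $0,\dots,l-1$ and $0,\dots,p-l-1$. Its mean is $\frac1p\big[\binom l2+\binom{p-l}2\big]=\frac{p-1}2-\frac{l(p-l)}p$. $\square$

## B Proofs for the examples

***Proof to Proposition 1.*** The solution of (2) alternates between $\operatorname{diag}(c_1,0)$ and $\operatorname{diag}(0,c_2)$, where
$$c_1=G_{11}+G_{12}^2c_2,\qquad c_2=G_{22}+G_{12}^2c_1.$$
On the ellipse, $G_{11}=\lambda(1-\kappa x_2^2)$, $G_{22}=\lambda\kappa^2x_2^2$, and $G_{12}^2=O(x_2^2)$. Thus $c_1=\lambda+O(x_2^2)$ and $c_2=O(x_2^2)$, so
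$$\omega=\tfrac12(c_1\,dG_{11}+c_2\,dG_{22})=\big(-\lambda^2\kappa x_2+O(x_2^3)\big)\,dx_2.$$
Also,
$$-d\log\det(2I-G)=\Big(\frac{2\lambda\kappa(\kappa-1)}{2-\lambda}x_2+O(x_2^3)\Big)\,dx_2.$$
The metric of the ellipse is $(1+O(x_2^2))\,dx_2^2$. Substitution in (4) proves the claim. $\square$

***Proof to Theorem 4.*** The matrix $G$ depends only on $\theta$ and has constant spectrum. Hence $(I-E)x$ stays fixed and, with primes denoting $\theta$-derivatives,
$$\dot\theta=-\frac{n-1}n\operatorname{tr}(\bar CG').\tag{13}$$

*A scalar representation.* Let $\zeta_j$ be independent uniform signs. Then $C_j$ is the covariance of the bounded solution of
$$d_{j+1}=D_j(d_j+uw_j),\qquad w_j=-\lambda u^Td_j+\sqrt\lambda\,\zeta_j.$$
Define a banded matrix $Q$, indexed by $\mathbb Z$, by
$$Q_{ji}=1-\sum_{a=i}^{j-1}u_a^2\qquad\text{if }0<j-i<p,$$
and $Q_{ji}=0$ otherwise. Component $a$ of $d_j$ is $u_a$ times the sum of the $w_i$ since that component was last averaged. It follows that
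$$u^Td_j=(Qw)_j,\qquad 2(u')^Td_j=(Q'w)_j.$$
For $\lambda p<1$ we have $w=\sqrt\lambda(I+\lambda Q)^{-1}\zeta$, whose covariance is $\lambda I-\lambda^2(Q+Q^T)+O(\lambda^3)$.

Let $\operatorname{Tr}$ denote the mean of the diagonal entries over one period. On periodic banded matrices, it is cyclic and invariant under transposition. Since $\operatorname{tr}(C_jG')=\lambda\,\mathbb E[(Q'w)_j(Qw)_j]$, we obtain
$$\operatorname{tr}(\bar CG')=\lambda^2\operatorname{Tr}(Q'Q^T)-\lambda^3\operatorname{Tr}(Q'QQ^T+Q'Q^TQ^T)+O(\lambda^4).\tag{14}$$

Each of $\operatorname{Tr}(QQ^T)$, $\operatorname{Tr}(QQQ^T)$ and $\operatorname{Tr}(Q'Q^TQ)$ is a trigonometric polynomial in $2\theta$ of degree at most three. Each is invariant under $\theta\mapsto\theta+2\pi/p$, which only shifts the indices. Because $p$ divides none of $2,4,6$, all three are constant. Differentiating the first two reduces (14) to
$$\operatorname{tr}(\bar CG')=\lambda^3\operatorname{Tr}(Q'Q^TQ)+O(\lambda^4).\tag{15}$$

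*The constant.* Put $\alpha=4\pi/p$ and $b=1/(2p\sin(\alpha/2))$. Summing $u_a^2=(1+\cos(2\theta-\alpha a))/p$ gives, inside the band,
$$Q_{ji}=1-\frac{j-i}p+\varphi_j-\varphi_i,\qquad\varphi_j=b\sin\big(2\theta-\alpha(j-\tfrac12)\big).$$
The $j$th diagonal entry of $Q'Q^TQ$ is the sum of $Q'_{ji}Q_{ki}Q_{kj}$ over $i<j<k<i+p$. Write $l_1=j-i$, $l_2=k-j$ and $l_3=p-l_1-l_2$, which are positive integers.

Since the trace is constant, we may average it over $\theta$. Denote this average by $\langle\cdot\rangle$. Only terms of total degree two in $\varphi,\varphi'$ survive. From $\langle\varphi'_s\varphi_t\rangle=b^2\sin\alpha(s-t)$, we get
$$\big\langle(\varphi'_j-\varphi'_i)(\varphi_k-\varphi_j)\big\rangle=\big\langle(\varphi'_j-\varphi'_i)(\varphi_k-\varphi_i)\big\rangle=-b^2\sum_{c=1}^3\sin\alpha l_c.$$
Therefore
$$\operatorname{Tr}(Q'Q^TQ)=-b^2\sum_{l_1+l_2+l_3=p}\Big(2-\frac{l_1+2l_2}p\Big)\sum_{c=1}^3\sin\alpha l_c.$$
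Symmetrizing over $l_1,l_2,l_3$ replaces the factor in parentheses by one. Using $\sum_{l=1}^{p-1}\sin\alpha l=0$ and $\sum_{l=1}^{p-1}l\sin\alpha l=-\frac p2\cot\frac\alpha2$, we find
$$\operatorname{Tr}(Q'Q^TQ)=-3b^2\sum_{l=1}^{p-1}(p-1-l)\sin\alpha l=-\frac{3\cos(2\pi/p)}{8p\sin^3(2\pi/p)}.$$

Together with (13) and (15), this proves (7). The leading coefficient is positive, so $\dot\theta$ is positive on the whole circle for small $\lambda$. Finally, the relabeling $a\mapsto-a$ reverses the averaging order and sends $\theta$ to $-\theta$. $\square$
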